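# Undamped Modes, Lie Brackets, and Improved Performance by Periodic Control of Long Period

Claude

*Autonomous unpublished manuscript*

**Abstract**—A steady state of a smooth plant with a convex control set is compared with small periodic processes of unrestricted period. The plant is assumed normal at zero frequency, but the side constraints may be abnormal. The main result is a closing theorem: if the Lie brackets of the plant span the center subspace of its linearization, then any finitely many sufficiently small and long processes can be joined into one small periodic process. For analytic plants the bracket condition is also necessary. Under this condition, local optimality implies a dissipation inequality with a single multiplier. For an interior control, the $\Pi$ test then extends to the harmonic frequencies. This includes linearly uncontrollable undamped modes, provided they are semisimple and free of three-frequency resonances. Finally, a polynomial problem is exhibited in which periodic control improves performance although no test based on finitely many derivatives can show it.

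## I. INTRODUCTION

Let the control process

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U_c,\tag{1.1}$$

be operated at its best steady state, and let performance be measured by time averages. The problem is called locally proper if arbitrarily small periodic motions do better. The theory of periodic control seeks to recognize this situation and to explain it. It also rests on a premise, namely, that nothing is lost by considering only periodic motions.

The principal tool is the $\Pi$ test [2]–[4], a sign condition on a frequency-dependent Hermitian matrix. Bernstein [1] extended it to convex control sets and abnormal problems. His test fixes the period, allows the multiplier to depend on the variation, and excludes the "harmonic" periods, at which the linearization has a free oscillation. Sufficiency without normality was left open there. Colonius [5] showed that a nearby pair of imaginary eigenvalues can cause properness. A mode that the linearized control does not reach, however, leaves no trace in $\Pi$.

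Comparing periodic with nonperiodic operation requires a way to close trajectories. Controllability is the usual hypothesis, both in the theory of control sets [8] and in proofs that steady-state optimality implies dissipativity [6], [7]. A rank condition on Lie brackets does not by itself give local controllability, since brackets of even order may act in one direction only (see, e.g., [10]).

The purpose of this paper is to show that closing does not require controllability, and to draw the consequences. For smooth plants that are normal at zero frequency, the results are as follows.

1. Small processes can be closed whenever the Lie brackets span the center subspace. For analytic plants this condition is exact (Theorem 3.1).
2. Under the same condition, local optimality yields one multiplier that is valid for all small processes, periodic or not (Theorem 4.1).
3. With a nonresonance hypothesis in addition, the second variation must be nonnegative on undamped modes, however high the order at which the control reaches them. For an interior control and convex performance functions, this gives necessary and sufficient conditions that differ only in strictness (Theorems 5.1 and 5.2).
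4. The remaining marginal case cannot be settled by tests of any finite order, even for polynomial, fully actuated plants (Theorem 6.1).

Item 3 describes a mechanism that can be absent at every fixed period. A nonresonant undamped oscillation of amplitude $r$ persists for a time of order $r^{-2}$, so its total effect on the cost is of order one. The price of starting and stopping it tends to zero with $r$.

Several ingredients are borrowed. Graded approximation comes from [11], and the treatment of one-sided linear control from [13]. Rotation by the free dynamics was used by Cerpa [12] to recover lost directions at second order. Long passages near the steady state are handled in the manner of Shil'nikov and Lin [14], and the closing property is modeled on Bowen's specification [15]. That time shifts produce a single multiplier is known for linear-quadratic problems [9]. The main new step is Lemma B.2, which builds a regular connection from the unstable set to the stable set using brackets of arbitrary order.

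Section II formulates the problem. Sections III–V contain results 1–3, and Section VI contains examples and result 4. The closing theorem is proved in Appendix C from the lemmas of Appendixes A and B.

## II. NOTATION AND PROBLEM FORMULATION

Let $\jmath=\sqrt{-1}$. Norms are Euclidean, and $c,C$ denote positive constants that may change from line to line.

The steady state is placed at the origin. The maps $f$ and $\tilde f$, with values in $\mathbb R^n$ and $\mathbb R^l$, are $C^\infty$ near $(0,0)\in\mathbb R^n\times\mathbb R^m$ and vanish there. The set $U_c$ is convex and contains $0$. After restricting $u$ to its span, we may assume that it has interior points. The map $g=(g_0,\dots,g_j,h)$, where $h$ has $k$ components, is $C^1$ near $0\in\mathbb R^l$. Inactive constraints are discarded and the cost is shifted, so that $g(0)=0$. Put

$$A=f_x(0,0),\quad B=f_u(0,0),\quad M=g'(0),\quad K=\{t\nu:t>0,\ \nu\in U_c\}.$$

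A *process* of length $\ell$ is a solution $(x,u)$ of (1.1) on $[0,\ell]$ with $u$ measurable. Its *amplitude* is $\max(\|x\|_\infty,\|u\|_\infty)$, and we write

$$I=\int_0^\ell\tilde f(x(t),u(t))\,dt .$$

The process is *periodic* if $x(0)=x(\ell)$.

### Optimal Periodic Control Problem (OPC)

Over periodic processes of all lengths $\tau>0$, minimize $g_0(y)$, where $y=I/\tau$, subject to

$$g_i(y)\le0\quad(i=1,\dots,j),\qquad h(y)=0.\tag{2.1}$$

The origin is a *local steady-state minimum* if, for some $\epsilon>0$, no periodic process of amplitude at most $\epsilon$ satisfies (2.1) and $g_0(y)<0$. If this fails although the origin is locally optimal among constant processes, OPC is *locally proper*.

For $\alpha=(\alpha_0,\dots,\alpha_j,\alpha_h)$ and $\lambda\in\mathbb R^n$ let

$$L(x,u)=\alpha^TM\tilde f(x,u)+\lambda^Tf(x,u).$$

The multiplier set $\mathfrak M$ consists of the nonzero pairs $(\alpha,\lambda)$ such that

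$$\alpha_0,\dots,\alpha_j\ge0,\qquad L_x(0,0)=0,\qquad L_u(0,0)\nu\ge0\quad(\nu\in U_c).$$

For each multi-index $\beta$, give the vector field $f_\beta=\partial_u^\beta f(\cdot,0)/\beta!$ the *weight* $|\beta|$. The weight of an iterated Lie bracket is the sum of the weights of its entries. Let $S_i$ be the span of the values at $0$ of the brackets of weight at most $i$, including the $f_\beta$ themselves, and let $S=\bigcup_i S_i$.

Since $[f_0,Z](0)=-AZ(0)$, these spaces are $A$-invariant. Moreover, $S_0=\{0\}$ and $S_1$ is the controllable subspace of $(A,B)$. Let $X_0$ be the center subspace of $A$, that is, the spectral subspace of the eigenvalues with zero real part. We use two hypotheses.

**(H1)** $\;A\mathbb R^n+BK=\mathbb R^n$.

**(H2)** $\;X_0\subset S$.

Hypothesis (H1) is normality of the plant at zero frequency. It holds if $\det A\ne0$, and it places no condition on (2.1). Under (H2) we fix $\kappa\ge1$ with $X_0\subset S_\kappa$. If the modes on the imaginary axis are linearly controllable or absent, one may take $\kappa=1$.

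## III. THE CLOSING THEOREM

**Definition 3.1:** The plant has the *closing property* if there are positive constants $\gamma,C,T,\ell_0,\epsilon_0$ such that each $\epsilon\in(0,\epsilon_0)$ admits $d>0$ with the following property.

Let $(x_a,u_a)$, $a=1,\dots,N$, be any processes of amplitude at most $d$ and lengths $\ell_a\ge\ell_0$. Put $t_a=\sum_{b<a}(\ell_b+T)$. Then there is a periodic process $(x,u)$ of length $\sum_a(\ell_a+T)$ and amplitude at most $C\epsilon$ such that, for $0\le t\le\ell_a$,

$$u(t_a+t)=u_a(t),\qquad |x(t_a+t)-x_a(t)|\le C\epsilon\big(e^{-\gamma t}+e^{-\gamma(\ell_a-t)}\big).\tag{3.1}$$

Thus the control is new only on $N$ intervals of the fixed length $T$. By (3.1), the integrals of $\tilde f$ satisfy

$$\Big|I-\sum_a I_a\Big|\le CN\epsilon,\tag{3.2}$$

regardless of the lengths $\ell_a$.

**Theorem 3.1:** Assume (H1).

(a) If (H2) holds, the plant has the closing property with $d=c\epsilon^{\kappa+1}$. When the $(x_a,u_a)$ are restrictions of fixed processes on $[0,\infty)$ of amplitude at most $d$, the periodic process can be chosen so that $I$ is continuous in $(\ell_1,\dots,\ell_N)$.

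(b) If $f$ is analytic and the plant has the closing property, then (H2) holds.

The proof is in Appendix C.

*Remark 3.1:* The plant

$$\dot x_1=-x_1+u^2,\qquad \dot x_2=x_2+u^2,\qquad \dot z=\jmath z+x_1x_2\quad(z\in\mathbb C)$$

has $\det A\neq0$ and $S_4=\mathbb R^4$, so the theorem applies. Yet $B=0$, and no process that leaves the origin ever returns to it.

## IV. CONDITIONS FOR STEADY-STATE OPTIMALITY IN OPC

Call the plant *locally dissipative for* $\alpha$ if there are $r_0>0$ and a bounded function $V$ on $\{|x|\le r_0\}$ such that every process of amplitude at most $r_0$ satisfies

$$V(x(\ell))-V(x(0))\le\alpha^TMI.\tag{4.1}$$

**Theorem 4.1:** Assume (H1) and (H2), and let the origin be a local steady-state minimum. Then there are $(\alpha,\lambda)\in\mathfrak M$ with $\alpha\ne0$, and constants $C,r_0>0$, such that every process of amplitude $r\le r_0$, of any length, satisfies

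$$\alpha^TMI\ge-Cr^{1/(\kappa+1)}.\tag{4.2}$$

In particular, the plant is locally dissipative for $\alpha$.

*Proof:* Choose $\epsilon$ so that no periodic process of amplitude at most $C\epsilon$ is a feasible improvement, and take $d$ from Theorem 3.1. Let $\mathcal Q$ be the set of vectors $MI/\tau$ arising from periodic processes of amplitude at most $d$. Let $e_0,\dots,e_j$ be the first $j+1$ unit vectors of $\mathbb R^{1+j+k}$.

Suppose that $\mathcal Q$ and the $e_i$ generate the whole space as a convex cone. Then finitely many $q_1,\dots,q_N\in\mathcal Q$ and the $e_i$ already do so. Some combination of these generators with strictly positive coefficients vanishes, and the $h$-components of the $q_a$ span $\mathbb R^k$. Hence there is an affine map $\theta\mapsto s(\theta)\in(0,\infty)^N$, defined on a small closed ball about $0\in\mathbb R^k$, such that $\sum_a s_a(\theta)q_a$ has $h$-component $\theta$ and has its first $j+1$ components at most $-c$.

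Extend the process belonging to $q_a$ periodically and run it for the time $\ell s_a(\theta)$. Add the zero process of length $\ell^2$, and close these $N+1$ processes. As $\ell\to\infty$, (3.2) gives

$$MI=\ell\sum_a s_a(\theta)q_a+O(1),\qquad \tau=\ell^2+O(\ell),\qquad y=O(1/\ell).$$

Therefore

$$\frac\tau\ell\, g(y)=\sum_a s_a(\theta)q_a+o(1)$$

uniformly in $\theta$, and the left side is continuous in $\theta$. For large $\ell$, Brouwer's theorem gives $\theta$ with $h(y)=0$, while $g_0(y),\dots,g_j(y)<0$. This contradicts the choice of $\epsilon$.

The cone therefore lies in a half-space. Thus there is $\alpha\ne0$ with $\alpha_0,\dots,\alpha_j\ge0$ such that

$$\alpha^TMI\ge0\quad\text{for all periodic processes of amplitude at most }d.\tag{4.3}$$

In particular, the origin locally minimizes $\alpha^TM\tilde f$ subject to $f=0$ and $u\in U_c$. Apply the first-order multiplier rule [1, Theorem 3.1] to this problem. A zero cost multiplier would give $\lambda\neq0$ with $\lambda^TA=0$ and $\lambda^TBK\subset[0,\infty)$, contrary to (H1). Hence $(\alpha,\lambda)\in\mathfrak M$ for some $\lambda$.

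Now take a process of small amplitude $r>0$. If its length is less than $\ell_0$, then $I=O(r)$. Otherwise close it with $\epsilon=(r/c)^{1/(\kappa+1)}$ and use (3.2) and (4.3). This proves (4.2).

Finally, as in [6], let $V(\xi)$ be the supremum of $-\alpha^TMI$ over processes of amplitude at most $r_0$ that start at $\xi$, length zero included. It is bounded by (4.2), and concatenation gives (4.1). $\square$

**Corollary 4.1:** Assume (H1) and (H2). Let $g_0,\dots,g_j$ be convex, let $h$ be affine, and suppose that $\alpha_0>0$ throughout $\mathfrak M$, which is automatic if $j=k=0$. The following are equivalent.

(i) The origin is a local steady-state minimum.

(ii) The plant is locally dissipative for $\alpha$, for some $(\alpha,\lambda)\in\mathfrak M$.

(iii) For every process on $[0,\infty)$ of sufficiently small amplitude, no limit point $y$ of the running averages of $\tilde f$, as $t\to\infty$, satisfies (2.1) and $g_0(y)<0$.

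*Proof:* Theorem 4.1 shows that (i) implies (ii). Under (ii), each such limit point has $\alpha^TMy\ge0$. If it satisfies (2.1), then $\alpha_0g_0(y)\ge\alpha^Tg(y)\ge\alpha^TMy\ge0$, which gives (iii). Applying (iii) to periodic processes gives (i). $\square$

*Remark 4.1:* By (4.3), the origin is a local steady-state minimum for the cost $\alpha^TMy$ with no side constraints. If $\det A\ne0$ or $0\in\operatorname{int}U_c$, then $\alpha$ determines $\lambda$. Applying [1, Theorem 4.1] to this problem shows that its second-order inequality holds with one multiplier for all nonharmonic periods and critical directions, and without the term in $g''$.

## V. THE $\Pi$ TEST AT HARMONIC FREQUENCIES

For $(\alpha,\lambda)\in\mathfrak M$, let $Q$ be the Hermitian form on $\mathbb C^n\times\mathbb C^m$ defined by the Hessian of $L$ at the origin. We evaluate it on solutions of

$$\jmath\omega\zeta=A\zeta+B\nu,\qquad\omega\in\mathbb R.\tag{5.1}$$

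If $\jmath\omega$ is not an eigenvalue of $A$, then $Q(\zeta,\nu)=\nu^*\Pi(\omega,\alpha,\lambda)\nu$ in the notation of [1]. At an eigenvalue, (5.1) also admits free oscillations.

Call a real linear map *nonresonant* if its eigenvalues on the imaginary axis are semisimple and no three of them, with repetition allowed, satisfy $\mu_1+\mu_2=\mu_3$. Such a map is invertible. Let $\tilde A$ be the map induced by $A$ on $\mathbb R^n/S_1$. Its eigenvalues are the uncontrollable ones.

**Theorem 5.1:** Let $0\in\operatorname{int}U_c$.

(a) Assume (H2), and let $\tilde A$ be nonresonant. If the origin is a local steady-state minimum, then there is one $(\alpha,\lambda)\in\mathfrak M$ for which $Q(\zeta,\nu)\ge0$ on all solutions of (5.1).

(b) Suppose that, for some $(\alpha,\lambda)\in\mathfrak M$ and $c>0$, the function $\alpha^Tg$ is convex near $0$ and $Q(\zeta,\nu)\ge c(|\zeta|^2+|\nu|^2)$ on all solutions of (5.1). Then the origin is a local steady-state minimum.

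The test on free oscillations remains valid at the boundary of $U_c$.

**Theorem 5.2:** Assume (H2), and let $A$ be nonresonant. If the origin is a local steady-state minimum, then there is one $(\alpha,\lambda)\in\mathfrak M$ such that $Q(\zeta,0)\ge0$ whenever $A\zeta=\jmath\omega\zeta$ with $\omega$ real.

*Proof of Theorem 5.1(a):* Since $\tilde A$ is invertible and $K=\mathbb R^m$, (H1) holds. Take the multiplier of Theorem 4.1. Because $\int\lambda^Tf\,dt=\lambda^T(x(\ell)-x(0))$, every process of small amplitude $r$ satisfies

$$\int_0^\ell L\,dt\ge-Cr^{1/(\kappa+1)}.\tag{5.2}$$

Let $\jmath\Omega$ be the set of imaginary eigenvalues of $\tilde A$. Choose $F$ so that $A+BF$ is Hurwitz on $S_1$. The imaginary eigenvalues of $A+BF$ then form the set $\jmath\Omega$ and are semisimple.

Let $(\omega,\zeta,\nu)$ satisfy (5.1), and suppose first that $\Omega\cup\{\pm\omega\}$ contains no relation $\omega_1+\omega_2=\omega_3$. Consider the autonomous system

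$$\dot\xi=\jmath\omega\xi,\qquad \dot x=f(x,u),\qquad u=Fx+\operatorname{Re}\big((\nu-F\zeta)\xi\big),\qquad\xi\in\mathbb C.$$

In the variables $(\xi,\ x-\operatorname{Re}\zeta\xi)$ its linearization is block diagonal, with blocks $\jmath\omega$ and $A+BF$.

Restrict the system to a $C^4$ center manifold. The divisors $\omega_1+\omega_2-\omega_3$ are nonzero, so a quadratic change of variables removes all quadratic terms [19, Ch. 3]. We obtain

$$\dot w=\Lambda w+O(|w|^3),$$

where $e^{\Lambda t}$ is an isometry for a suitable norm.

Start from $w(0)=r(1,\operatorname{Re}\zeta)$. If $\delta$ is small, then $w(t)=e^{\Lambda t}w(0)+O(\delta r)$ for $0\le t\le\delta/r^2$. On this interval

$$(x,u)=r\operatorname{Re}\big((\zeta,\nu)e^{\jmath\omega t}\big)+O(\delta r+r^2).$$

Since $L$ and its gradient vanish at the origin,

$$\int_0^{\delta/r^2}L\,dt=\frac\delta4Q(\zeta,\nu)+O(\delta^2+r).$$

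Use (5.2), let $r\to0$, divide by $\delta$, and let $\delta\to0$. This gives $Q(\zeta,\nu)\ge0$.

The argument covers every $\omega\in\Omega$ and all but finitely many other frequencies. Near each exceptional frequency the matrix $[\jmath\omega I_n-A,\ -B]$ has full rank. Its kernel varies continuously there, and the inequality follows by a limit. $\square$

*Proof of Theorem 5.2:* Here $\det A\ne0$, so (H1) and (5.2) hold. Repeat the preceding argument with $F=0$ and $\nu=0$. The control is then zero, and only $L_x(0,0)=0$ is needed. $\square$

*Proof of Theorem 5.1(b):* This is a Fourier argument of a familiar kind. There is $C_1$ such that, for all $\omega,\zeta,\nu$,

$$Q(\zeta,\nu)+C_1|\jmath\omega\zeta-A\zeta-B\nu|^2\ge\frac c2(|\zeta|^2+|\nu|^2).\tag{5.3}$$

Otherwise there are unit vectors with $Q<c/2$ whose residuals in (5.1) tend to zero. If their frequencies have a bounded subsequence, a limit contradicts the hypothesis. If $|\omega|\to\infty$, subtracting $(\jmath\omega I_n-A)^{-1}$ times the residual from $\zeta$ gives the same contradiction.

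For a periodic process of amplitude $\epsilon$ we have $|\dot x-Ax-Bu|\le C\epsilon(|x|+|u|)$. Apply (5.3) to its Fourier coefficients. By Parseval's identity, Taylor's formula and convexity,

$$\alpha^Tg(y)\ge\alpha^TMy=\frac1\tau\int_0^\tau L\,dt\ge\frac c{8\tau}\int_0^\tau(|x|^2+|u|^2)\,dt$$

for all $\epsilon$ below a bound independent of $\tau$. A feasible process with $g_0(y)\le0$ has $\alpha^Tg(y)\le0$, and so it is the zero process. $\square$

## VI. EXAMPLES

In this section $j=k=0$, $l=1$ and $g_0(y)=y$. Controls are unconstrained unless stated otherwise.

*Example 6.1 (improvement at no fixed period):* Let $U_c=\mathbb R$ or $[0,\infty)$, let $z\in\mathbb C$, and take

$$\dot x=-x+u,\qquad \dot z=(\jmath-|z|^2)z+x^4,\qquad \tilde f=u^2-|z|^2.$$

Up to scale the only multiplier is $(1,0)$, and $\Pi(\omega)=2$ wherever it is defined.

For a periodic process of amplitude $\epsilon$, put $E=\int u^2=\int(x^2+\dot x^2)\le\tau\epsilon^2$. Then $\max x^2\le(1+1/\tau)E$. Since $\frac{d}{dt}|z|\le x^4-|z|^3$, we have $\int|z|^3\le(1+1/\tau)E^2$. Hölder's inequality gives

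$$\int_0^\tau|z|^2dt\le\big((\tau+1)\epsilon\big)^{2/3}E.$$

There is thus no improvement when $(\tau+1)\epsilon\le1$. The origin is locally optimal for every fixed period, harmonic or not.

However, $A$ is nonresonant, $S_4=\mathbb R^3$, and $Q<0$ on the undamped mode. By Theorem 5.2, OPC is locally proper. If the term $x^4$ is deleted, then $z=0$ on every periodic process and the origin is optimal. Hence (H2) cannot be omitted.

*Example 6.2 (resonance):* With $z_1,z_2\in\mathbb C$, take

$$\dot x=-x+u,\quad\dot z_1=\jmath z_1+x^4,\quad\dot z_2=2\jmath z_2+z_1^2,\quad\tilde f=u^2-|z_1|^2+3|z_2|^2.$$

Here $\det A\ne0$, $S_8=\mathbb R^5$, and $Q<0$ on the first mode. The function

$$V=\frac{\operatorname{Re}(\bar z_2z_1^2)}{|z_1|^2+|z_2|^2},\qquad V(0)=0,$$

is Lipschitz and is invariant under the linear rotation. Where $z\ne0$,

$$\dot V\ge\frac{|z_1|^4}{|z|^2}-\frac{2(\operatorname{Re}\bar z_2z_1^2)^2}{|z|^4}-Cx^4\ge|z_1|^2-3|z_2|^2-Cx^4.$$

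The last bound also holds almost everywhere on $\{t:z(t)=0\}$. Small periodic processes therefore satisfy $I\ge\int(u^2-Cx^4)\ge0$. Hence nonresonance cannot be omitted in Section V.

*Example 6.3 (abnormal plant):* Take

$$\dot x=u^2,\qquad\dot z_1=\jmath z_1+u,\qquad\dot z_2=\jmath\sqrt2\,z_2+u,\qquad\tilde f=-|z_1z_2|^2.$$

Then $S_2=\mathbb R^5$. Every periodic process has $u=0$ and $z_1z_2=0$, so the origin is optimal. Arbitrarily small quasiperiodic motions have negative average cost. Hence (H1) cannot be omitted in Theorems 3.1(a) and 4.1.

The last example concerns the marginal case between the two parts of Theorem 5.1. One might hope to settle that case by tests of successively higher order. (An analogous question for controllability is posed in [18].) Let $w=w_1+\jmath w_2$ and $v$ be complex, let $z$ and $u$ be real, and take

$$\dot w=\jmath|w|^4w+v,\qquad\dot z=u,\qquad\tilde f=|v|^2+u^2+W(w)z^2+z^4,\tag{6.1}$$

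where

$$W(w)=4w_1^2w_2^2+|w|^4(6w_2^2-2w_1^2)-|w|^8.$$

This problem is polynomial, has $A=0$ and $B=I_3$, and is strongly convex in the controls $(v,u)$.

**Theorem 6.1:** Problem (6.1) is locally proper, but periodic processes of small amplitude $\epsilon$ improve the cost by at most $Ce^{-c/\epsilon}$. For every $N\ge1$, adding $|w|^{2N}$ to $\tilde f$ makes the origin a local steady-state minimum. Consequently, no valid sufficient condition for properness that uses finitely many derivatives of the data at the steady state is satisfied by (6.1).

The construction uses an explicit solution of the Whittaker–Hill equation [17]. It is related to the Schrödinger operators with vanishing perturbation series in [16].

*Proof:* At a small steady state the cost is $|w|^{10}+Wz^2+z^4$. This is nonnegative because $W\ge-3|w|^6$.

Write $w=\rho e^{\jmath\varphi}$. With $v=0$, the radius $\rho$ is constant and $\dot\varphi=\rho^4$. Direct differentiation shows that

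$$\psi(\varphi)=\cos\varphi\,\exp(-\rho^{-2}\sin^2\varphi)$$

satisfies $-\rho^8\psi''+W\psi=0$. The lowest eigenvalue of $-\rho^8\partial_\varphi^2+W$ on the circle is simple and has a positive eigenfunction. Since $\psi$ changes sign, that eigenvalue is negative. Taking $z$ to be a sufficiently small multiple of this eigenfunction gives a periodic process of negative cost. As $\rho>0$ is arbitrary, the problem is locally proper.

For the bound, choose a smooth $\pi$-periodic function $\chi$ with $0\le\chi\le1$, equal to $0$ near $\varphi=0$ and to $1$ near $\varphi=\pi/2$. The usual construction from $e^{-1/t}$ gives

$$|\chi'|\le C\chi(1+|\log\chi|)^2\quad\text{where }\chi>0.$$

Put $\Theta=(1-\chi)\tan\varphi$ and $P(w)=-2w_1w_2-\rho^4\Theta(\varphi)$. Then $P$ is $C^1$ and $\nabla P=O(\rho)$. Along every process,

$$\tilde f-\frac d{dt}(Pz^2)=(u-Pz)^2+\big(|v|^2-z^2\,\nabla P\cdot v+z^4\big)+Dz^2,$$

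where

$$D=W-P^2-\rho^4P_\varphi=4\rho^6\chi\sin^2\varphi+\rho^8(\Theta'-1-\Theta^2).$$

The middle term is nonnegative for small $\rho$. Furthermore,

$$\Theta'-1-\Theta^2=-\chi+\chi(1-\chi)\tan^2\varphi-\chi'\tan\varphi=O(\chi+|\chi'|).$$

Thus $D=0$ where $\chi=0$, and elsewhere

$$D\ge\rho^6\chi\big(c-C\rho^2(1+|\log\chi|)^2\big).$$

The right side is negative only when $\chi\le Ce^{-c/\rho}$. It follows that, near the origin,

$$\tilde f\ge\frac d{dt}(Pz^2)-Ce^{-c/|w|}.$$

Averaging gives the bound on the improvement. Since $|w|^{2N}\ge Ce^{-c/|w|}$ for small $w$, it also gives the assertion about the perturbed cost. The perturbed and original data have the same derivatives of all orders below $2N$, which proves the last assertion. $\square$

## VII. CONCLUDING REMARKS

Under (H1) and (H2), a small process that is better by more than the cost of closing can be turned into a periodic improvement. This accounts both for the single multiplier and for the test on undamped modes.

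Some cases remain unresolved. For resonant or nonsemisimple uncontrollable modes, Theorem 4.1 still applies, but we have no frequency criterion. At the boundary of $U_c$, Remark 4.1 and Theorem 5.2 give necessary second-order conditions only. Nothing is asserted about the stability of the improving processes, and Example 6.1 shows that their periods may have to grow as their amplitudes shrink.

## APPENDIX A

This appendix derives the graded approximation, following the standard method [11]. Assume (H2). For $z=(z_1,\dots,z_{\kappa+1})$ with $z_i\in\mathbb R^{n_i}$, $n_i\ge0$, let

$$D_\epsilon z=(\epsilon z_1,\dots,\epsilon^{\kappa+1}z_{\kappa+1}).$$

Give $z_i$ weight $i$ and the control weight one.

*Lemma A.1:* There are smooth coordinates $z$ centered at $0$ in which $F_\epsilon(z,v)=D_\epsilon^{-1}f(D_\epsilon z,\epsilon v)$ extends smoothly to $\epsilon=0$. The system $\dot z=F_0(z,v)$ has the form

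$$\dot z_i=A_iz_i+P_i(v,z_1,\dots,z_{i-1}),\qquad i=1,\dots,\kappa+1,\tag{A.1}$$

where $P_i$ is a weighted homogeneous polynomial of degree $i$ and $P_1(v)=Bv$. The matrix $A_i$ represents $A$ on $S_i/S_{i-1}$ for $i\le\kappa$, and on $\mathbb R^n/S_\kappa$ for $i=\kappa+1$.

For the subsystem $\Sigma$ formed by the first $\kappa$ blocks, the fields $(1,F_0(\cdot,v))$, $v\in K$, are bracket generating at every point of time–state space.

*Proof:* Choose brackets $Y_1,\dots,Y_{n'}$ so that, for each $i\le\kappa$, the values at $0$ of those of weight at most $i$ form a basis of $S_i$. Complete them to a basis at $0$ by constant fields, to which we assign weight $\kappa+1$. Define scalar coordinates $z^a$ by

$$z\mapsto e^{z^nY_n}\circ\cdots\circ e^{z^1Y_1}(0),$$

and give $z^a$ the weight of $Y_a$. For smooth $\phi$,

$$\partial_z^\sigma\phi(0)=(Y_1^{\sigma_1}\cdots Y_n^{\sigma_n}\phi)(0).\tag{A.2}$$

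Let each $Z_b$ be a linear combination of brackets of weight at most $s_b$, where $s=\sum_b s_b\le\kappa$. We claim that the functional $\phi\mapsto(Z_1\cdots Z_p\phi)(0)$ is a combination of functionals (A.2) of weight at most $s$.

Use induction on $p$. Each $Z_b$ is a combination of the $Y_a$ of weight at most $s_b$, plus a combination of brackets of weight at most $s_b$ that vanishes at $0$. Permuting factors changes a product by shorter products with the same weight bound. A factor that vanishes at $0$ can therefore be moved to the left, where it gives zero. A product of $Y_a$ alone can be put in order. This proves the claim.

Apply the claim to $(Y^\sigma f_\beta z^a)(0)$, where $z^a$ has weight $i$. This number vanishes whenever the weight of $\sigma$ plus $|\beta|$ is less than $i$. Hence the $i$th block of $f$ has no Taylor terms of weight below $i$. This gives the smooth extension and (A.1). The descriptions of $A_i$ and $P_1$ follow because $\partial/\partial z^a=Y_a$ at $0$.

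The coefficient $\hat f_\beta$ of $v^\beta$ in $F_0$ is the homogeneous part of $f_\beta$ of degree $-|\beta|$, which is the lowest degree that can occur. For $a\le n'$, replace each $f_\beta$ by $\hat f_\beta$ in $Y_a$. The result is the corresponding homogeneous part of $Y_a$, and its value at $0$ is still $\partial/\partial z^a$.

Since $K$ has interior, the span of the fields $(1,F_0(\cdot,v))$ contains $(1,\hat f_0)$ and every $(0,\hat f_\beta)$ with $\beta\ne0$. So the fields of $\Sigma$ are bracket generating at $z=0$, and hence nearby. The dilations preserve this family of fields, so it is bracket generating everywhere. $\square$

## APPENDIX B

Assume (H1) and (H2). Fix $\gamma>0$ smaller than every nonzero $|\operatorname{Re}\mu|$, where $\mu$ runs over the eigenvalues of $A$.

Consider (A.1), or a subsystem of it that does not depend on the remaining variables. Write its *free* motion, with $v=0$, as

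$$\dot w=\hat Aw+\hat n(w),\qquad\hat n(0)=0,\quad \hat n'(0)=0.$$

For functions on $[0,\ell]$ put

$$\|\xi\|_\ell=\sup_t\frac{|\xi(t)|}{e^{-\gamma t}+e^{-\gamma(\ell-t)}}.$$

*Lemma B.1:* There are $\rho,C>0$ with the following property. Let $q(\cdot)$ and $p(\cdot)$ be free trajectories with

$$|q(t)|,\ |p(-t)|\le\rho e^{-\gamma t},\qquad t\ge0.\tag{B.1}$$

Let $R(t,e)$ be measurable in $t$, vanish at $e=0$, and have Lipschitz constant $\sigma\le\rho$ on $|e|\le1$. Then, for each $\ell\ge1$, the equation

$$\dot e=\hat Ae+\hat n(e)+R(t,e)$$

has a solution $e(t)=q(t)+p(t-\ell)+\xi(t)$ on $[0,\ell]$ with $\|\xi\|_\ell\le C(\sigma+e^{-\gamma\ell/2})$.

*Proof:* Let $E_-,E_0,E_+$ be the stable, center and unstable spectral projections of $\hat A$. Define

$$(\mathcal G\phi)(t)=\int_0^te^{\hat A(t-s)}E_-\phi\,ds+\int_{\ell/2}^te^{\hat A(t-s)}E_0\phi\,ds-\int_t^\ell e^{\hat A(t-s)}E_+\phi\,ds.$$

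This is a right inverse of $d/dt-\hat A$. It is bounded in $\|\cdot\|_\ell$ uniformly in $\ell$, by the choice of $\gamma$ and the estimate $|e^{\hat At}E_0|\le Ce^{\gamma|t|/2}$. It suffices to solve

$$\xi=\mathcal G\big[\hat n(e)-\hat n(q)-\hat n(p(\cdot-\ell))+R(\cdot,e)\big].\tag{B.2}$$

On the ball $\|\xi\|_\ell\le\rho$, the right side has Lipschitz constant $O(\rho)$. Also,

$$|\hat n(q+p)-\hat n(q)-\hat n(p)|\le C|q||p|,$$

so its norm at $\xi=0$ is at most $C\rho(\rho e^{-\gamma\ell/2}+\sigma)$. For small $\rho$, the contraction principle gives a unique solution in the ball, with the stated bound. $\square$

A *step control* has finitely many steps, with values in $K$. It is *regular* at an initial state if the endpoint is a submersion as a function of the step durations, with their sum held fixed. We use three facts about $\Sigma$ and its subsystems.

1. A concatenation that contains a regular piece is regular.
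2. If a regular control steers $p$ to $q$, small changes of the durations steer any point near $p$ regularly to any point near $q$. This is the implicit function theorem.
3. At every state there are regular controls that cause arbitrarily small displacement.

For the third fact we use Krener's theorem [20]: if finitely many fields are bracket generating near a point, some composition of their flows has full rank as a function of the times, at arbitrarily small positive times. Apply it in time–state space, using Lemma A.1.

Let $W^s$ be the set of states whose free trajectory is $O(e^{-\gamma t})$ as $t\to\infty$. Define $W^u$ in the same way in reversed time. A *bridge* is a regular step control that steers a point of $W^u$ to a point of $W^s$. Dilations take bridges to bridges, so (B.1) can always be arranged.

*Lemma B.2:* The system $\Sigma$ has a bridge.

*Proof:* By (H1), zero is not an eigenvalue of $A_i$ for $i\ge2$. Split off the generalized kernel of $A_1$, and put the remaining blocks in real triangular form. Then $\Sigma$ is obtained from a possibly trivial system

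$$\dot w=A_0w+B_0v,\qquad A_0\text{ nilpotent},\tag{B.3}$$

by appending, one at a time, equations

$$\dot\eta=\mu\eta+P(w,v),\qquad\mu\ne0.\tag{B.4}$$

Here $w$ denotes all earlier variables, and $\eta$ is a real or complex scalar according as $\mu$ is real or not. The polynomial $P$ is weighted homogeneous of the weight of $\eta$. We argue by induction.

*The initial system.* Projecting (H1) shows that $\operatorname{range}A_0+B_0K$ is the whole state space of (B.3). The states reachable from $0$ in time $t$ by step controls form a convex cone that increases with $t$.

If the union of these cones were proper, some $\lambda\ne0$ would satisfy $\lambda^Te^{A_0t}B_0\nu\ge0$ for all $t\ge0$ and $\nu\in K$. The last nonzero row $\lambda^TA_0^s$ would then annihilate $A_0$ and be nonnegative on $B_0K$, which is impossible. So the union, and hence one of the cones, is the whole space. Every state can therefore be steered to $0$. A regular control from $0$, followed by a return to $0$, is a bridge.

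*Appending an equation.* Suppose the old system has a bridge from $p$ to $q$ satisfying (B.1). Apply first a control of small displacement that is regular for the enlarged system at $(p,0)$. Then reach $q$ by adjusting the old bridge. The resulting control $v$, of duration $T$, acts by

$$(p,\eta)\mapsto(q,\ e^{\mu T}\eta+b_0).$$

It is regular for every $\eta$, since changes of the durations do not affect the term $e^{\mu T}\eta$.

If $\operatorname{Re}\mu\ge0$, then $(q,\eta_s)\in W^s$, where

$$\eta_s=-\int_0^\infty e^{-\mu t}P(q(t),0)\,dt.$$

If $\operatorname{Re}\mu<0$, every $(q,\eta)$ lies in $W^s$. Likewise, if $\operatorname{Re}\mu\le0$, then $(p,\eta_u)\in W^u$, where

$$\eta_u=\int_{-\infty}^0e^{-\mu t}P(p(t),0)\,dt.$$

If $\operatorname{Re}\mu>0$, every $(p,\eta)$ lies in $W^u$. Thus, when $\operatorname{Re}\mu\ne0$, only one end imposes a condition on $\eta$, and $v$ is a bridge.

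*An undamped mode.* It remains to treat $\mu=\jmath\omega$ with $\omega\ne0$. For some $b\in\mathbb C$, the control $v$ acts by

$$(p,\ \eta_u+b')\mapsto(q,\ \eta_s+b+e^{\mu T}b').\tag{B.5}$$

We cancel the defect $b$ by applying $v$ twice in opposite phase.

Let $\ell\to\infty$ through values with $e^{\mu(\ell+T)}=-1$. Lemma B.1, with $R=0$, gives free trajectories $e_\ell$ of the old system with $e_\ell(0)\to q$ and $e_\ell(\ell)\to p$. It also shows that

$$\int_0^\ell\big|P(e_\ell(t),0)-P(q(t),0)-P(p(t-\ell),0)\big|\,dt\to0.$$

Along $e_\ell$, equation (B.4) therefore gives

$$\eta(\ell)=e^{\mu\ell}(\eta(0)-\eta_s)+\eta_u+o(1).$$

For large $\ell$, an adjustment of $v$ steers $(p,\eta_u)$ exactly to $(e_\ell(0),\eta_s+b)$. Free motion for the time $\ell$ then ends at

$$(p,\ \eta_u-e^{-\mu T}b)+o(1).$$

By (B.5), $v$ steers the limit point regularly to $(q,\eta_s)$. A second adjustment of $v$ thus reaches $(q,\eta_s)$ exactly. The concatenation is a bridge. $\square$

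## APPENDIX C

*Proof of Theorem 3.1(a):* By (H2), $A_{\kappa+1}$ has no eigenvalue on the imaginary axis. The ends of a bridge of $\Sigma$ therefore lift to points $p\in W^u$ and $q\in W^s$ of the full system (A.1).

In the last block we may add any unstable vector $b^+$ to $p$ and any stable vector $b^-$ to $q$. If $T$ is the duration of the bridge, this changes the endpoint mismatch by $e^{A_{\kappa+1}T}b^+-b^-$, which ranges over the whole block. So we may choose the lifts so that the bridge steers $p$ to $q$. Dilate so that (B.1) holds with $\rho/2$.

Let $\Phi_\epsilon(z;\theta)$ be the endpoint from $z$ under $F_\epsilon$ when the bridge is applied with duration changes $\theta$ of sum zero. This map is smooth in $(\epsilon,z,\theta)$. The map

$$\Psi(\theta,b^-,b^+)=\Phi_0(p+b^+;\theta)-q-b^-$$

vanishes at $0$ and is a submersion there. Restrict $\vartheta=(\theta,b^-,b^+)$ to a small closed ball in an $n$-dimensional subspace on which $\Psi$ is a local diffeomorphism.

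Write the given processes in the coordinates $z$, and rescale them to

$$c_a=D_\epsilon^{-1}x_a,\qquad v_a=u_a/\epsilon.$$

If $d=c_0\epsilon^{\kappa+1}$, these functions are $O(c_0)$. Hence

$$R_a(t,e)=F_\epsilon(c_a+e,v_a)-F_\epsilon(c_a,v_a)-F_0(e,0)$$

vanishes at $e=0$ and has Lipschitz constant $O(c_0+\epsilon)$. Put $\Delta=c_0+\epsilon+e^{-\gamma\ell_0/2}$.

Take $\vartheta_1,\dots,\vartheta_N$ in the ball, with indices modulo $N$. Apply Lemma B.1 on $[0,\ell_a]$, with $R_a$ and the free trajectories through $q+b_{a-1}^-$ and $p+b_a^+$. It gives $e_a$ such that $c_a+e_a$ is a trajectory of $F_\epsilon$ with control $v_a$, and $\|\xi_a\|_{\ell_a}=O(\Delta)$.

The function $\hat n$ does not depend on the last block. The vectors $b^\pm$ thus enter (B.2) only through $R_a$, and so $\xi_a$ has Lipschitz constant $O(\Delta)$ with respect to them.

The passages and bridges form a periodic trajectory precisely when

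$$\Phi_\epsilon\big(c_a(\ell_a)+e_a(\ell_a);\theta_a\big)=c_{a+1}(0)+e_{a+1}(0),\qquad a=1,\dots,N.\tag{C.1}$$

The initial state on the left differs from $p+b_a^+$ by a term whose size and Lipschitz constant are $O(\Delta)$. The right side differs from $q+b_a^-$ by such a term as well. Since $\Phi$ is smooth, (C.1) has the form

$$\Psi(\vartheta_a)=\mathcal E_a(\vartheta_{a-1},\vartheta_a,\vartheta_{a+1}),$$

where $\mathcal E_a$ has size and Lipschitz constant $O(\Delta)$, uniformly in $N$ and the lengths.

Choose $c_0$ and $\epsilon_0$ small and $\ell_0$ large. Then $(\vartheta_a)\mapsto(\Psi^{-1}\mathcal E_a)$ is a contraction of the product of the balls in the maximum norm. Its fixed point solves (C.1).

Now undo the scaling. The bridge takes finitely many values in $K$, and their multiples by $\epsilon$ lie in $U_c$ for small $\epsilon$. The scaled trajectory is bounded, so the original process has amplitude $O(\epsilon)$. The bound on $\|e_a\|_{\ell_a}$ gives (3.1).

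For continuity, let the lengths converge. The $\vartheta_a$ lie in a compact set, and the $\xi_a$ are uniformly bounded and uniformly Lipschitz in $t$. Every subsequential limit solves (B.2) and (C.1) for the limiting lengths, within the same closed balls. By uniqueness of the two fixed points, the whole sequence converges. Hence so does $I$. $\square$

*Proof of Theorem 3.1(b):* By Nagano's theorem [21], a Lie algebra of analytic vector fields has an integral manifold through each point. The one through $0$ has tangent space $S$, and $f(\cdot,u)=\sum_\beta u^\beta f_\beta$ is tangent to it for small $u$. Choose coordinates $x=(x',x'')$ in which it is $\{x''=0\}$. Along processes of amplitude $O(\epsilon)$,

$$\dot x''=(A''+O(\epsilon))x'',$$

where $A''$ is induced by $A$ on $\mathbb R^n/S$.

Decrease the constant $\gamma$ of Definition 3.1, if necessary, so that it is as in Appendix B. For a periodic process, apply variation of constants from $-\infty$ to the stable part of $x''$, from $+\infty$ to the unstable part, and from $t_0$ to the center part. In the norm $\sup_t e^{-\gamma|t-t_0|/4}|x''(t)|$, the $O(\epsilon)$ term can be absorbed. For small $\epsilon$ this gives

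$$|x''(t)|\le Ce^{\gamma|t-t_0|/4}|x''(t_0)|.\tag{C.2}$$

Fix such an $\epsilon$ and the corresponding $d$. Close the zero process of length $\ell_1$ together with any process $(x_2,u_2)$ of length $\ell_2\geq\ell_0$ and amplitude at most $d$. At $t_0=\ell_1/2$, (3.1) gives $|x''(t_0)|\le Ce^{-\gamma\ell_1/2}$. By (C.2), $x''$ tends to zero on the second stretch as $\ell_1\to\infty$. Using (3.1) again,

$$|x_2''(\ell_2/2)|\le Ce^{-\gamma\ell_2/2}.\tag{C.3}$$

Suppose that $X_0\not\subset S$. A center manifold of $\dot x=f(x,0)$ then contains points of every small norm $r$ with $|x''|\ge cr$. While they remain small, trajectories on it grow by at most a factor $Ce^{\gamma|t|/4}$.

Take $r=e^{-\gamma\ell_2/4}$, and let $x_2$ be the free trajectory that passes through such a point at time $\ell_2/2$. Its amplitude on $[0,\ell_2]$ is at most $Ce^{-\gamma\ell_2/8}$, which is below $d$ for large $\ell_2$. But $|x_2''(\ell_2/2)|\ge ce^{-\gamma\ell_2/4}$, contrary to (C.3). $\square$
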